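# A Near-Optimal Inexact Primal-Dual Algorithm for Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact primal-dual algorithm of Wei, Haskell, and Zhao solves a convex semi-infinite program at the rate $\tilde{\mathcal O}(K^{-1/2})$, plus the average of its gradient errors. We determine, up to logarithms, the best deterministic rate available from first-order information of this kind. Let $d$ be the dimension of the constraint index set. If the gradients are Lipschitz in the decision variable, the rate is $K^{-3/2-1/(2d)}$. If they are also Lipschitz in the index, it is $K^{-2}+K^{-3/2-1/d}$. For linear problems it is $K^{-3/2-1/d}$. All three are faster than the rate $K^{-3/2}$ that is optimal for unstructured matrix games. They follow from one error bound, which covers every Hölder class and in which the gradient errors do not accumulate. We also prove matching lower bounds.

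## 1 Introduction

In semi-infinite programming (SIP), a finite-dimensional decision must satisfy one constraint for every point of an index set $\Xi\subset\mathbb R^d$. Such problems arise in uniform approximation, robust design, and approximate dynamic programming; see the surveys [5, 12].

The multipliers of a convex SIP are measures on $\Xi$, and Wei, Haskell, and Zhao [18] gave a primal-dual algorithm that updates these measures directly. Each iteration reads the constraint values at one point, together with one integral of the constraint gradients. The integral may carry an error $\varepsilon_k$. Their main result [18, Theorem 4.2] bounds the optimality gap and the constraint violation after $K$ iterations by a quantity of order
$$
\sqrt{\frac{d\log K}{K}}+\frac1K\sum_k\|\varepsilon_k\|,
$$
plus a term that is quadratic in the errors. We ask how fast any method can converge when it sees the constraints in this way.

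### 1.1 Related Work

Below, $\tilde{\mathcal O}$ hides logarithmic factors.

*First-order methods for SIP*: A switching method with inexact cut generation has rate $\mathcal O(K^{-1/2})$ [19]. Yao, Lin, and Yang [20] obtain $\mathcal O(K^{-1})$ for smooth problems. Their iterations are much cheaper than those of [18], but they need concavity in the index. Gladin, Popova, and Babinskii [3] reduce the number of constraint values read per iteration, while keeping the rate $K^{-1/2}$.

*Smoothing and acceleration*: After discretization, entropy smoothing [15] and mirror-prox [14] give $\tilde{\mathcal O}(K^{-1})$ for smooth constraints. A method that may read the entire constraint Jacobian in one step attains $\mathcal O(K^{-2})$ [21]. This is the operation that [18] treats as unavailable. Counted in products with the Jacobian, the rate in [21] is again $K^{-1}$. That acceleration on a bounded set can tolerate gradient errors was observed in [2].

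*Matrix games*: Consider a bilinear game between a Euclidean ball and a simplex. Karmarkar, O'Carroll, and Sidford improved its rate, in matrix-vector products, to $\tilde{\mathcal O}(K^{-9/7})$ [7] and then to $\tilde{\mathcal O}(K^{-3/2})$ [8]. The latter matches the lower bound of Kornowski and Shamir [10]. These are the results closest to ours, and we borrow two ideas from [7, 8]. One is to correct a model of the matrix whenever it mispredicts a step, and to charge the corrections to a weighted Frobenius norm (see also [6]). The other is to handle the changing weights by a dyadic decomposition in time.

*Finite maxima*: Carmon et al. [1] minimize a maximum of $N$ convex functions to accuracy $\epsilon$ with $\tilde{\mathcal O}(N\epsilon^{-2/3}+\epsilon^{-8/3})$ evaluations of individual functions, by working inside small balls. Our local subproblems are in the same spirit. Our stages resemble those of accelerated level methods [11], and our dual update is that of totally corrective boosting [17].

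### 1.2 Contributions

1. We prove a general error bound (Theorem 4.2). Suppose the gradients are $\nu$-Hölder in the decision and $s$-Hölder in the index, and the errors satisfy $\sum_k\|\varepsilon_k\|\le\mathcal E$. Then the optimality gap and the constraint violation are
$$
\tilde{\mathcal O}\big(K^{-(1+3\nu)/2}+K^{-3/2-s/d}+\mathcal E/K\big).
$$
The assumptions of [18] are the case $\nu=s=0$. When the decision set has an interior point, those assumptions already imply $s\ge\nu/(1+\nu)$.

2. We show that a single Jacobian, taken at an anchor point, approximates the Jacobian at every point where a stage needs it, in mean square with respect to the relevant multipliers (Lemma 6.2). A coarse sample of this one Jacobian therefore serves for the whole stage. This is what yields the factor $K^{-s/d}$ for nonlinear constraints.

3. We prove that no deterministic method can improve any of the three terms by more than a logarithmic factor (Theorem 5.1). In particular, some smoothness is necessary to beat $K^{-1/2}$.

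The main cases, without logarithms and gradient errors, are as follows.

| Problem class | Best earlier rate known to us | Optimal rate |
|---|---|---|
| Gradients Lipschitz in the decision | $K^{-1}$ | $K^{-3/2-1/(2d)}$ |
| Gradients Lipschitz in decision and index | $K^{-1}$ | $K^{-2}+K^{-3/2-1/d}$ |
| Linear SIP | $K^{-3/2}$ (in matrix game form) | $K^{-3/2-1/d}$ |

Section 2 states the problem and the oracle. Section 3 studies a regularized saddle-point problem. Section 4 gives the algorithm and its error bound, and Section 5 gives the lower bounds. The supporting results are proved in Section 6, and Section 7 concludes.

## 2 Preliminaries

The problem data are those of [18], except that $\Xi$ need not be convex or full-dimensional.

- **A1** The set $\mathcal X\subset\mathbb R^m$ is convex and compact, with diameter $D>0$.
- **A2** The objective $f$ is convex and differentiable on $\mathcal X$, with $\|\nabla f\|\le L_f$.
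- **A3** The set $\Xi\subset\mathbb R^d$ is compact, with diameter $D_\Xi>0$.
- **A4** Each $g(\cdot,\xi)$ is convex and continuously differentiable on $\mathcal X$, with $\|\nabla_xg\|\le L_{g,\mathcal X}$.
- **A5** Each $g(x,\cdot)$, for $x\in\mathcal X$, is $L_{g,\Xi}$-Lipschitz.

Writing $G(x)\triangleq g(x,\cdot)$, we consider
$$
\mathbb P:\quad f^*\triangleq\min_{x\in\mathcal X}\{f(x):G(x)\le0\}.
$$

**Assumption 2.1.** Problem $\mathbb P$ has a solution $x^*$, and some $\tilde x\in\mathcal X$ satisfies $\max_\xi g(\tilde x,\xi)<0$.

By [18, Theorems 2.2 and 3.1], there is then a nonnegative measure $\Lambda^*$ on $\Xi$ with
$$
f(x)+\langle\Lambda^*,G(x)\rangle\ge f^*\quad\forall x\in\mathcal X,\qquad
\|\Lambda^*\|_{TV}\le\frac{f(\tilde x)-f^*}{-\max_\xi g(\tilde x,\xi)}.\tag{1}
$$
Fix $\rho>0$ with $\rho\ge2\|\Lambda^*\|_{TV}$, and let $\mathcal V$ be the set of nonnegative measures of mass at most $\rho$.

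**Definition 2.2.** The $k$th *oracle call* takes a pair $(x,\Lambda)\in\mathcal X\times\mathcal V$ and returns
$$
f(x),\qquad\nabla f(x),\qquad G(x),\qquad\int_\Xi\nabla_xg(x,\xi)\,\Lambda(d\xi)+\varepsilon_k .
$$
The errors are arbitrary and may depend on the past, subject to $\sum_k\|\varepsilon_k\|\le\mathcal E$.

Apart from the number $f(x)$, this is the information used by one iteration of [18, Algorithm 1]. We count oracle calls. As in [18, Theorem 4.2], computations with the returned data are exact and are not counted.

**Assumption 2.3.** There are $\nu,s\in[0,1]$ and $H_f,H_g,M\ge0$ with the following properties.

(i) On $\mathcal X$, the gradients of $f$ and of each $g(\cdot,\xi)$ are $\nu$-Hölder with constants $H_f$ and $H_g$. If $\nu>0$, these functions extend to convex functions on $\mathbb R^m$ with the same Hölder constants.

(ii) $\|\nabla_xg(x,\xi)-\nabla_xg(x,\xi')\|\le M(\|\xi-\xi'\|/D_\Xi)^s$ for all $x\in\mathcal X$ and $\xi,\xi'\in\Xi$.

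This assumption always holds with $\nu=s=0$, $H_f=2L_f$, and $H_g=M=2L_{g,\mathcal X}$. Moreover, smoothness in $x$ implies regularity in $\xi$.

**Lemma 2.4.** Suppose $\mathcal X$ contains a ball of radius $r_{\mathcal X}>0$ and Assumption 2.3(i) holds. Then Assumption 2.3(ii) holds with
$$
s=\frac{\nu}{1+\nu},\qquad M=\frac{2L_{g,\Xi}D_\Xi}{r_{\mathcal X}}+3H_gD^\nu .
$$
If $H_g=0$, it holds with $s=1$ and the same $M$.

| Key notation | |
|---|---|
| $K$ | budget of oracle calls |
| $L$ and $H$ | $L_f+\rho L_{g,\mathcal X}$ and $H_f+\rho H_g$ |
| $\ell$ and $J$ | $\ln(1+K^{3d})$ and $1+\lceil\log_2K\rceil$; both exceed $1$ for $K\ge2$ |
| $B_r(c)$ | closed Euclidean ball of radius $r$ about $c$ |
| $\delta_\xi$ | unit point mass at $\xi$ |
| $\mathrm{KL}(p,q)$ | Kullback-Leibler divergence |
| $\sqrt p$ | entrywise square root of $p$ |

## 3 The Regularized Saddle-Point Problem

We first reduce Problem $\mathbb P$ to a finite saddle-point problem. We then regularize its dual side and bound the movement of the regularized multipliers.

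### 3.1 Finitely Supported Multipliers

For each integer $n\ge1$, let $\Xi_n$ be a maximal subset of $\Xi$ whose points are more than $a\triangleq3D_\Xi n^{-1/d}$ apart. Every point of $\Xi$ is within distance $a$ of $\Xi_n$. Also $|\Xi_n|\le n$. Indeed, $\Xi_n$ is a single point if $a\ge D_\Xi$, and otherwise a volume comparison gives $|\Xi_n|\le(1+2D_\Xi/a)^d\le n$.

Let $\xi_1,\dots,\xi_N$ be the points of the fine net $\Xi_{K^{3d}}$, and define
$$
F_0\triangleq f,\qquad F_i\triangleq f+\rho\,g(\cdot,\xi_i),\qquad F\triangleq(F_0,\dots,F_N),\qquad F_{\max}\triangleq\max_iF_i .
$$
Each $F_i$ is convex and $L$-Lipschitz, and its gradient is $\nu$-Hölder with constant $H$. Note that $F_{\max}(x^*)=f^*$.

**Lemma 3.1.** Let $x\in\mathcal X$ and $E\ge F_{\max}(x)-f^*+3\rho L_{g,\Xi}D_\Xi K^{-3}$. Then $f(x)-f^*\le E$, and $g(x,\xi)\le2E/\rho$ for all $\xi\in\Xi$.

Let $\mathcal P$ be the set of probability vectors on $\{0,\dots,N\}$. To *query* $(x,p)$ means to call the oracle at $x$ with the measure $\rho\sum_{i\ge1}p_i\delta_{\xi_i}\in\mathcal V$. This yields $F(x)$ and the inexact gradient $\sum_ip_i\nabla F_i(x)+\varepsilon_k$.

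### 3.2 Regularization

Let $\pi\in\mathcal P$ be uniform and let $\kappa>0$. For $p\in\mathcal P$ and $W\in\mathbb R^{N+1}$, define
$$
\Phi(p,W)\triangleq\langle p,W\rangle-\kappa\,\mathrm{KL}(p,\pi),\qquad
\Psi(W)\triangleq\kappa\ln\sum_i\pi_ie^{W_i/\kappa},\qquad q(W)\triangleq\nabla\Psi(W)\in\mathcal P .
$$
Thus $\Phi(p,F(x))$ is a regularized Lagrangian.

**Lemma 3.2.** (i) We have $\Phi(p,W)=\Psi(W)-\kappa\,\mathrm{KL}(p,q(W))$. In particular,
$$
\kappa\big\|\sqrt p-\sqrt{q(W)}\big\|^2\le\Psi(W)-\Phi(p,W).
$$

(ii) $\max_iW_i-\kappa\ell\le\Psi(W)\le\max_iW_i$.

(iii) If $W$ minimizes $\Psi$ over a convex set $\mathcal W$, then $\Psi(W)\le\Phi(q(W),W')$ for all $W'\in\mathcal W$.

### 3.3 A Maximal Inequality

When $\Psi$ is minimized over growing sets, all the resulting multipliers are dominated by one measure of small mass. The proof is the classical Rademacher–Menshov argument [9].

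**Theorem 3.3.** Let $\mathcal W_0\subset\dots\subset\mathcal W_{\bar k}$ be convex sets, with $\bar k<K$. Let $W_k$ minimize $\Psi$ over $\mathcal W_k$, and put $q_k=q(W_k)$. If $\Psi(W_0)-\Psi(W_{\bar k})\le2\kappa\ell$, then
$$
\sum_i\max_{k\le\bar k}q_{k,i}\le2\ell J^2 .
$$

*Proof.* For $k'<k$, Lemma 3.2(iii) gives $\Psi(W_k)\le\Phi(q_k,W_{k'})$. By Lemma 3.2(i),
$$
\kappa\|\sqrt{q_k}-\sqrt{q_{k'}}\|^2\le\Psi(W_{k'})-\Psi(W_k).\tag{2}
$$
For $j=0,\dots,J-2$, define a nonnegative vector $V_j$ by
$$
V_{j,i}^2=\sum_{1\le h\le\bar k/2^j}\Big(\sqrt{q_{h2^j,i}}-\sqrt{q_{(h-1)2^j,i}}\Big)^2 .
$$
The right side of (2) telescopes, so $\|V_j\|^2\le2\ell$.

Since $k<2^{J-1}$, the binary expansion of $k$ splits $[0,k]$ into dyadic intervals, with at most one of each length $2^j$. Hence $\sqrt{q_{k,i}}\le\sqrt{q_{0,i}}+\sum_jV_{j,i}$ for every $k\le\bar k$. The vector on the right has norm at most $1+(J-1)\sqrt{2\ell}\le J\sqrt{2\ell}$. ∎

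## 4 The Inexact Primal-Dual Algorithm

The algorithm runs in stages. A stage starts from an *anchor* $u$ and tries to lower $F_{\max}$ by $\eta$. It maintains a set $Z$ of evaluated points, a primal center $c$, and estimates $\theta_i$ of the anchor gradients $\nabla F_i(u)$. Each iteration solves a local game built from these estimates. If the estimates are accurate along the resulting step, then either the regularized value falls or $c$ moves toward $x^*$. If they are not, the estimates improve.

---

**Algorithm 1: $\mathrm{Stage}(u,\eta,n)$**

**Parameters:** $\alpha=1/n$, $\ r=D/\sqrt n$, $\ \tau=D\sqrt\ell/n$, $\ \kappa=\eta/\ell$, $\ \gamma=r^2/\eta$, $\ \beta=\eta/\tau$.

**Initialize:** Call the oracle at $(u,\rho\delta_\xi)$ for each $\xi\in\Xi_n$. Set $\theta_0=\nabla f(u)$. For $i\ge1$, let $\theta_i$ be $\nabla f(u)$ plus the integral returned for a point of $\Xi_n$ nearest to $\xi_i$. Set $Z=\{u\}$ and $c=u$.

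**Repeat $8n$ times:**

1. *Dual update.* Choose convex weights $(\lambda_z)_{z\in Z}$ so that $W=\sum_z\lambda_zF(z)$ minimizes $\Psi$. Put $\bar x=\sum_z\lambda_zz$ and $q=q(W)$.

2. *Anchor step.* Evaluate $F$ at $z_u=(1-\alpha)\bar x+\alpha u$, and add $z_u$ to $Z$. Let
$$
S=\big\{p\in\mathcal P:\ \min\{\Phi(p,W),\,\Phi(p,F(z_u))\}\ge\Psi(W)-\alpha\eta\big\}.
$$
If $S$ is empty, go to the next iteration.

3. *Local game.* Put $y=(1-\alpha)\bar x+\alpha c$ and pick $p^\circ\in S$. Query $(y,p^\circ)$, and call the inexact gradient $\mathcal G^\circ$. Put $b=(F(y)-(1-\alpha)W)/\alpha$ and $T=\mathcal X\cap B_r(c)$. Find a saddle point $(\hat x,\hat p)$ of $\min_{x\in T}\max_{p\in S}\hat Q(x,p)$, where
$$
\hat Q(x,p)=\langle p,b\rangle+\Big\langle\mathcal G^\circ+\sum_i(p_i-p_i^\circ)\theta_i,\ x-c\Big\rangle .
$$

4. *Primal step.*
   - If $\hat Q(\hat x,\hat p)\le F_{\max}(u)-40\eta$, take a *value step*. Set $x^+=\hat x$, evaluate $F$ at $(1-\alpha)\bar x+\alpha\hat x$, and add this point to $Z$.
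   - Otherwise take a *gradient step*. Query $(y,\hat p)$, call the inexact gradient $\hat{\mathcal G}$, and set
$$
x^+=\arg\min_{x\in T}\big\{\gamma\langle\hat{\mathcal G},x\rangle+\tfrac12\|x-c\|^2\big\}.
$$

5. *Model update.* If $x^+=c$, set every $a_i=0$. Otherwise let $v=(x^+-c)/\|x^+-c\|$ and compute
$$
\Delta_i=\frac{F_i((1-\alpha)u+\alpha x^+)-F_i((1-\alpha)u+\alpha c)}{\alpha\|x^+-c\|}-\langle\theta_i,v\rangle .
$$
Set $a_i=\operatorname{sign}(\Delta_i)\max\{|\Delta_i|-\beta,0\}$, and replace $\theta_i$ by $\theta_i+a_iv$.

6. *Center update.* Call the iteration *regular* if $\sum_iq_ia_i^2\le\beta^2$, and *irregular* otherwise. After a regular gradient step, replace $c$ by $x^+$.

**Return:** Perform Step 1 once more. Return $\bar x$ if $\Psi(W)\le F_{\max}(u)-2\eta$, and return $u$ otherwise.

---

The saddle point in Step 3 exists because $T$ and $S$ are compact and convex and $\hat Q$ is affine in each argument. All evaluated points lie in $\mathcal X$.

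The accuracy attainable in a stage of length $n$ is described by the following function of a real $n\ge1$:
$$
\mu(n)\triangleq\frac{HD^{1+\nu}}{n^{(1+3\nu)/2}}+H\Big(\frac{D\sqrt\ell}{n}\Big)^{1+\nu}+\frac{R(n)D\ell J}{n^{3/2}}+\frac{D\mathcal E}{n}+\frac{LD}{n^3},
\qquad R(n)\triangleq\frac{3\rho M}{n^{s/d}}+\mathcal E .
$$
If $\mu(n)\le\eta$, then, writing $R=R(n)$, the parameters of Algorithm 1 satisfy
$$
H(\alpha r)^{1+\nu}\le\alpha\eta,\qquad H\tau^\nu\le\beta,\qquad RD\ell J\le\eta n^{3/2},\qquad D\mathcal E\le n\eta.\tag{3}
$$

**Theorem 4.1.** Algorithm 1 makes at most $41n$ oracle calls, and its output $u^+$ satisfies $F_{\max}(u^+)\le F_{\max}(u)$. If moreover $8n\le K$, $\mu(n)\le\eta$, and $F_{\max}(u)-f^*>79\eta$, then $F_{\max}(u^+)\le F_{\max}(u)-\eta$.

*Proof.* The initialization uses at most $n$ calls, and each iteration uses at most five. By convexity, $F(\bar x)\le W$ entrywise. So if the final test succeeds, Lemma 3.2(ii) gives
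$$
F_{\max}(\bar x)\le\Psi(W)+\eta\le F_{\max}(u)-\eta .
$$
It remains to show that the test succeeds under the additional hypotheses.

Suppose it fails. The value $\Psi(W)$ starts at $\Psi(F(u))\le F_{\max}(u)$ and never increases. Hence every execution of Step 1, including the last, satisfies
$$
F_{\max}(u)-2\eta<\Psi(W)\le F_{\max}(u).\tag{4}
$$

The function $\hat Q$ is a model of
$$
Q(x,p)\triangleq\sum_ip_i\big(b_i+\langle\nabla F_i(y),x-c\rangle\big).
$$
Let $\varepsilon^\circ$ and $\hat\varepsilon$ be the errors in $\mathcal G^\circ$ and $\hat{\mathcal G}$. By Lemma 6.4 (which bounds the model error), every regular iteration satisfies
$$
|Q(x^+,p)-\hat Q(x^+,p)|\le34\eta+D\|\varepsilon^\circ\|\qquad\forall p\in S.\tag{5}
$$
We divide the iterations into four classes and count each class.

*(a) Irregular iterations.* By Lemma 6.3 (which bounds the total correction to the model), the sum of $a_i^2$ over the stage is at most $R^2$ for each $i$. By (4), Theorem 3.3 applies to the multipliers $q$ of the $8n$ iterations. Therefore the sum of $\sum_iq_ia_i^2$ over the stage is at most $2\ell J^2R^2$. Using (3), the number of irregular iterations is at most
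$$
\frac{2\ell J^2R^2}{\beta^2}=\frac{2(RD\ell J)^2}{n^2\eta^2}\le2n .
$$

*(b) Regular value steps with $D\|\varepsilon^\circ\|>\eta$.* There are at most $n$ of these, since $D\mathcal E\le n\eta$.

*(c) Iterations with $S=\emptyset$, and regular value steps with $D\|\varepsilon^\circ\|\le\eta$.* Let $W^+$ and $q^+$ come from the next execution of Step 1. We claim that
$$
\Psi(W^+)\le\Psi(W)-\alpha\eta.\tag{6}
$$
By Lemma 3.2(iii), $\Psi(W^+)\le\min\{\Phi(q^+,W),\Phi(q^+,F(z_u))\}$. This proves (6) when $q^+\notin S$.

Now let $q^+\in S$, so that a value step was taken, and put $z=(1-\alpha)\bar x+\alpha\hat x$. Since $z-y=\alpha(\hat x-c)$ has norm at most $\alpha r$, Lemma 6.1(i) and (3) give
$$
F_i(z)\le(1-\alpha)W_i+\alpha\big(b_i+\langle\nabla F_i(y),\hat x-c\rangle\big)+\alpha\eta .
$$
The saddle-point property gives $\hat Q(\hat x,q^+)\le F_{\max}(u)-40\eta$. By (5), $Q(\hat x,q^+)\le F_{\max}(u)-5\eta$. Using Lemma 3.2 and $\mathrm{KL}\ge0$, we obtain
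$$
\Psi(W^+)\le\Phi(q^+,F(z))\le(1-\alpha)\Psi(W)+\alpha\big(F_{\max}(u)-4\eta\big).
$$
Together with (4), this proves (6). By (4) and (6), class (c) has fewer than $2n$ members.

*(d) Regular gradient steps.* Let $l_i$ be the linearization of $F_i$ at $y$. Then
$$
F_i(y)=(1-\alpha)l_i(\bar x)+\alpha l_i(c)\le(1-\alpha)W_i+\alpha l_i(c),
$$
so $b_i\le l_i(c)$. It follows that
$$
Q(x^*,\hat p)\le\sum_i\hat p_il_i(x^*)\le f^*<F_{\max}(u)-79\eta .
$$
On the other hand, $x^+\in T$, so $\hat Q(x^+,\hat p)\ge\hat Q(\hat x,\hat p)>F_{\max}(u)-40\eta$. Combining these bounds with (5) gives
$$
\langle\hat{\mathcal G},x^*-x^+\rangle\le Q(x^*,\hat p)-Q(x^+,\hat p)+D\|\hat\varepsilon\|\le-5\eta+D(\|\varepsilon^\circ\|+\|\hat\varepsilon\|).
$$

The ball constraint in the definition of $x^+$ holds strictly at $c$, so it has a Lagrange multiplier. Hence $x^+$ is the projection of $c-\gamma'\hat{\mathcal G}$ onto $\mathcal X$ for some $\gamma'\in(0,\gamma]$, and either $\gamma'=\gamma$ or $\|x^+-c\|=r$. In both cases $\|x^+-c\|^2+10\gamma'\eta\ge r^2$. The projection inequality now yields
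$$
\begin{aligned}
\|x^+-x^*\|^2&\le\|c-x^*\|^2-\|x^+-c\|^2+2\gamma'\langle\hat{\mathcal G},x^*-x^+\rangle\\
&\le\|c-x^*\|^2-r^2+2\gamma D(\|\varepsilon^\circ\|+\|\hat\varepsilon\|).
\end{aligned}
$$
The center moves only in these iterations. Summing over them and using (3), their number is at most $(D^2+2\gamma D\mathcal E)/r^2\le3n$.

The four classes cover all $8n$ iterations but have fewer than $2n+n+2n+3n$ members in total. This is a contradiction. ∎

---

**Algorithm 2: The Inexact Primal-Dual Algorithm**

**Input:** A budget $K\ge20000$ and a point $u\in\mathcal X$.

Set $\bar n=K/20000$, $\ \sigma=80/79$, and $\bar\jmath=\lfloor3\log_\sigma\bar n\rfloor$.

**For** $j=\bar\jmath,\bar\jmath-1,\dots,0$: put $\eta_j=\sigma^j\mu(\bar n)$ and $n_j=\lceil\sigma^{-j/3}\bar n\rceil$, and replace $u$ by $\mathrm{Stage}(u,\eta_j,n_j)$.

**Return:** $x_K=u$.

---

Our main result follows. We have not optimized its constants.

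**Theorem 4.2.** Suppose **A1**–**A5** and Assumptions 2.1 and 2.3 hold. Algorithm 2 makes at most $K$ oracle calls, and
$$
f(x_K)-f^*\le E_K,\qquad g(x_K,\xi)\le\frac{2E_K}{\rho}\quad\forall\xi\in\Xi,
$$
where, for an absolute constant $C$,
$$
\begin{aligned}
E_K=C\bigg[&\frac{HD^{1+\nu}}{K^{(1+3\nu)/2}}+HD^{1+\nu}\Big(\frac{d\log K}{K^2}\Big)^{\frac{1+\nu}{2}}+\frac{\rho MD\,d\log^2K}{K^{3/2+s/d}}\\
&+\Big(1+\frac{d\log^2K}{\sqrt K}\Big)\frac{D\mathcal E}{K}+\frac{LD+\rho L_{g,\Xi}D_\Xi}{K^3}\bigg].
\end{aligned}
$$

*Proof.* For $j\le\bar\jmath$ we have $\sigma^{-j/3}\bar n\ge1$. Hence $n_j\le2\sigma^{-j/3}\bar n$, and in particular $8n_j\le K$. Since $1-\sigma^{-1/3}\ge1/240$, the total number of calls is at most $41\cdot2\cdot240\,\bar n\le K$.

The function $\mu$ is a nonnegative combination of powers $n^{-a}$ with $0\le a\le3$. Therefore
$$
\mu(n_j)\le\mu(\sigma^{-j/3}\bar n)\le\sigma^j\mu(\bar n)=\eta_j .
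$$

We show by induction that stage $j$ starts with $F_{\max}(u)-f^*\le80\eta_j$. For the first stage,
$$
80\eta_{\bar\jmath}\ge79\,\bar n^3\mu(\bar n)\ge LD\ge F_{\max}(u)-f^* .
$$
If stage $j$ starts with this bound, Theorem 4.1 shows that it ends with $F_{\max}(u)-f^*\le79\eta_j$. For $j\ge1$ this equals $80\eta_{j-1}$, which completes the induction.

Thus $F_{\max}(x_K)-f^*\le79\mu(\bar n)$. Lemma 3.1 finishes the proof, since $\ell=\mathcal O(d\log K)$ and $J=\mathcal O(\log K)$. ∎

**Remark 4.3.** (i) Under the assumptions of [18] alone, take $\nu=s=0$. The leading terms are then $LD/\sqrt K+D\mathcal E/K$. The factor $\sqrt{d\log K}$ and the quadratic error term of [18] are absent.

(ii) Let $\nu=1$ and suppose $\mathcal X$ has an interior point. Lemma 2.4 gives $s=1/2$, so the rate is $\tilde{\mathcal O}(K^{-3/2-1/(2d)})$ with no assumption on the index beyond **A5**. For linear SIP we have $H=0$, and the same lemma gives $s=1$ and the rate $\tilde{\mathcal O}(K^{-3/2-1/d})$.

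(iii) The constants $\nu,s,H,M,\mathcal E$ enter only through the schedule, and they can be dispensed with at a logarithmic cost. For large $K$, take $\bar\jmath=\lceil3\log_\sigma K\rceil$ and $\eta_j=\sigma^jLD/K^3$, and give every stage the length $n=\lfloor K/(41(\bar\jmath+1))\rfloor$. The induction above applies while $\eta_j\ge\mu(n)$, and later stages do not increase $F_{\max}$. Hence $F_{\max}(x_K)-f^*\le80\mu(n)$, where $n$ is of order $K/\log K$ and $\mathcal E$ is the realized sum of the error norms.

## 5 Lower Bounds

A *deterministic method* is given $\mathcal X$, $\Xi$, and the problem constants. It chooses each oracle call, and its output in $\mathcal X$, as an arbitrary function of the earlier answers. In view of Lemma 2.4, we consider $s\ge\nu/(1+\nu)$.

**Theorem 5.1.** Let $K\ge1$, $\nu\in[0,1]$, $s\in[\nu/(1+\nu),1]$, and $0\le\mathcal E\le K$. Let $\mathcal X$ be the unit ball of $\mathbb R^{4K+3}$, let $\Xi=[0,1]^d$, and let $\rho=4$. For every deterministic method making at most $K$ calls, there are an instance and admissible errors such that the output $x_K$ satisfies
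$$
\max\Big\{f(x_K)-f^*,\ \max_\xi g(x_K,\xi)\Big\}\ge c_0\Big(K^{-(1+3\nu)/2}+K^{-3/2-s/d}+\frac{\mathcal E}{K}\Big).
$$
Here $c_0>0$ is an absolute constant. The instance satisfies the assumptions of Theorem 4.2 with $L_f,L_{g,\mathcal X},L_{g,\Xi}\le2$, $\ H_f,H_g\le1$, and $M\le d^{s/2}$. For $s=1$, the bound without its first term holds for linear SIP.

*Proof.* It suffices to give one instance for each term.

*The second term.* Put $n=2K+1$ and write $x=(w,t)\in\mathbb R^{2n}\times\mathbb R$. Let $h=\frac12(4n)^{-1/d}$. A regular grid in $\Xi$ contains $4n$ points $\xi_j^\pm$, for $j=1,\dots,2n$, at mutual distance at least $2h$. With $\mathbf e_j$ the coordinate vectors, define
$$
\omega(\xi)=\sum_{j=1}^{2n}\Big[(h-\|\xi-\xi_j^+\|)_+-(h-\|\xi-\xi_j^-\|)_+\Big]\mathbf e_j .
$$
The open balls of radius $h$ about these points are disjoint. So $\omega$ is $1$-Lipschitz and $\omega(\xi_j^\pm)=\pm h\mathbf e_j$.

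Let $\chi(z)=\sqrt{\|z\|^2+h^2}$, $\ \lambda=h^s/4$, and $y=\mathbf e_1/(2\sqrt n)$. Let $A$ be a $2n\times2n$ matrix with $\|A\|\le1$ such that $Aw^*=y$ for some unit vector $w^*$. Define
$$
f(x)=t,\qquad g(x,\xi)=\chi\big(\lambda(Aw-y)+\omega(\xi)\big)-\chi(\omega(\xi))-t .
$$

We check the assumptions. The function $\chi$ is convex and $1$-Lipschitz, so $g$ is convex in $x$ and $2$-Lipschitz in each of $x$ and $\xi$. Since $\nabla\chi$ is bounded by $1$ and is $(1/h)$-Lipschitz,
$$
\|\nabla\chi(z)-\nabla\chi(z')\|\le2(\|z-z'\|/h)^a\qquad\text{for every }a\in[0,1].
$$
Hence $\nabla_xg$ is $\nu$-Hölder in $x$ with constant $2\lambda^{1+\nu}h^{-\nu}\le h^{s(1+\nu)-\nu}\le1$. It is $s$-Hölder in $\xi$ with constant $2\lambda h^{-s}\le1$, so we may take $M=D_\Xi^s=d^{s/2}$.

Convexity of $\chi$ at the points $\pm h\mathbf e_j$ gives
$$
f(x)+\max_\xi g(x,\xi)\ge\frac{\lambda}{\sqrt2}\|Aw-y\|_\infty.\tag{7}
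$$
Thus $f^*=0$, attained at $(w^*,0)$. At $\tilde x=(0,1)$ we have $g\le-1/2$. By (1), $\|\Lambda^*\|_{TV}\le2$, so $\rho=4$ is admissible.

An exact oracle call can be answered from one product with $A$ followed by one product with $A^\top$. The method therefore uses at most $2K=n-1$ products. By Lemma 6.5 (a lower bound for linear equations), $A$ can be chosen so that the output has $\|Aw-y\|_\infty\ge(2n)^{-3/2}$. The right side of (7) is then at least $\lambda/(4n^{3/2})\ge n^{-3/2-s/d}/128$.

For linear SIP with $s=1$, use instead $g(x,\xi)=\frac14\langle\omega(\xi),Aw-y\rangle-t$. The bounds on the constants hold on $\mathcal X$, and (7) and the rest of the argument are unchanged.

*The third term.* Keep $x=(w,t)$ and $f(x)=t$. Put $\lambda=\mathcal E/(4K)$ and $g(x,\xi)=\lambda(1+\langle v,w\rangle)-t$, where $v$ is a unit vector. Again $f^*=0$, and $g\le-1/2$ at $(0,1)$.

Answer each call with $G(x)\equiv\lambda-t$ and with the integral $(0,-\|\Lambda\|_{TV})$. Afterwards choose $v$ orthogonal to the $w$-components of all calls and of the output. The returned values are then exact, and each gradient error is at most $4\lambda=\mathcal E/K$. At the output, $f+g=\lambda$.

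*The first term.* This bound is classical [4], and we include the argument. Let $g\equiv-1$, $\ n=K+1$, and $\zeta=n^{-3/2}/8$. Let $z_1,\dots,z_K$ be the points of the calls and let $z_n$ be the output. Once $z_j$ is known, choose a unit vector $v_j$ orthogonal to $z_1,\dots,z_j$ and to $v_1,\dots,v_{j-1}$. Define
$$
\psi(x)=\max_{j\le n}\{\langle v_j,x\rangle-3j\zeta\},\qquad
\psi_\zeta(x)=\min_z\Big\{\psi(z)+\frac{\|z-x\|^2}{2\zeta}\Big\},\qquad f=\frac{\zeta^\nu}{2}\psi_\zeta .
$$
The Moreau envelope $\psi_\zeta$ is convex and $1$-Lipschitz, has a $(1/\zeta)$-Lipschitz gradient, and satisfies $\psi-\zeta/2\le\psi_\zeta\le\psi$. Hence $H_f\le1$.

The value and gradient of $\psi_\zeta$ at $z_j$ depend only on $\psi$ restricted to $B_\zeta(z_j)$. On that ball, the pieces with index above $j$ lie below piece $j$. So the answers do not depend on vectors chosen later, and the construction is consistent.

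Finally, $\psi_\zeta(z_n)\ge-3n\zeta-\zeta/2\ge-\frac12n^{-1/2}$, whereas $\psi_\zeta(-n^{-1/2}\sum_jv_j)\le-n^{-1/2}$. The optimality gap is therefore at least $n^{-(1+3\nu)/2}/32$. ∎

## 6 Proofs of Supporting Results

1. Subsection 6.1 proves Lemmas 2.4, 3.1, and 3.2.
2. Subsection 6.2 compares the current gradients with those at the anchor.
3. Subsection 6.3 analyzes the model used in the local game.
4. Subsection 6.4 proves the lower bound for linear equations.

### 6.1 Regularity and Regularization

**Lemma 6.1.** Let $\varphi$ be a convex function satisfying Assumption 2.3(i) with constant $H$. Put $\mathcal B(x,z)=\varphi(x)-\varphi(z)-\langle\nabla\varphi(z),x-z\rangle$. For all $x,z\in\mathcal X$ and $\tau>0$:

(i) $0\le\mathcal B(x,z)\le H\|x-z\|^{1+\nu}$;

(ii) $\|\nabla\varphi(x)-\nabla\varphi(z)\|^2\le4H^2\tau^{2\nu}+4H\tau^{\nu-1}\mathcal B(x,z)$.

*Proof.* Part (i) follows from convexity and the mean value theorem. If $\nu>0$, it holds on all of $\mathbb R^m$.

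For (ii), let $a=\|\nabla\varphi(x)-\nabla\varphi(z)\|$. We may assume $a>2H\tau^\nu$, which forces $\nu>0$ and $H>0$. Put $t=a\tau^{1-\nu}/(2H)$, so that $t>\tau$. The function $\mathcal B(\cdot,z)$ is nonnegative on $\mathbb R^m$, and its gradient at $x$ has norm $a$. Moving a distance $t$ from $x$ against this gradient and using (i) gives
$$
0\le\mathcal B(x,z)-ta+Ht^{1+\nu}\le\mathcal B(x,z)-ta+Ht^2\tau^{\nu-1}=\mathcal B(x,z)-\frac{ta}{2}.
$$
This says that $a^2\le4H\tau^{\nu-1}\mathcal B(x,z)$. ∎

*Proof of Lemma 2.4.* Fix $\xi\ne\xi'$. Put $a=\|\xi-\xi'\|/D_\Xi\le1$ and $\psi=g(\cdot,\xi)-g(\cdot,\xi')$. By **A5**, $|\psi|\le L_{g,\Xi}D_\Xi a$ on $\mathcal X$.

Let $x_c$ be the center of the ball, and put $x_t=(1-t)x+tx_c$ for $t\in(0,1]$. Then $B_{tr_{\mathcal X}}(x_t)\subset\mathcal X$. Move from $x_t$ a distance $tr_{\mathcal X}$ along $\nabla\psi(x_t)$, and apply Lemma 6.1(i) to both terms of $\psi$. This gives
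$$
tr_{\mathcal X}\|\nabla\psi(x_t)\|\le2L_{g,\Xi}D_\Xi a+H_g(tr_{\mathcal X})^{1+\nu}.
$$
Also $\|\nabla\psi(x)-\nabla\psi(x_t)\|\le2H_g(tD)^\nu$. Therefore
$$
\|\nabla\psi(x)\|\le\frac{2L_{g,\Xi}D_\Xi a}{tr_{\mathcal X}}+3H_g(tD)^\nu .
$$
Take $t=a^{1/(1+\nu)}$ for the first claim and $t=1$ for the second. ∎

*Proof of Lemma 3.1.* Let $v=\max\{0,\max_\xi g(x,\xi)\}$. The fine net has covering radius at most $3D_\Xi K^{-3}$, so **A5** gives $f(x)-f^*+\rho v\le E$. This proves the first claim. By (1), $f(x)-f^*\ge-\rho v/2$, and so $\rho v/2\le E$. ∎

*Proof of Lemma 3.2.* (i) Write $q=q(W)$, so that $q_i=\pi_i\exp((W_i-\Psi(W))/\kappa)$. Substituting this into $\mathrm{KL}(p,q)$ gives the identity. The inequality follows because Jensen's inequality gives
$$
\mathrm{KL}(p,q)\ge-2\ln\sum_i\sqrt{p_iq_i}\ge2-2\sum_i\sqrt{p_iq_i}=\|\sqrt p-\sqrt q\|^2 .
$$

(ii) This follows from $\pi_i=1/(N+1)\ge e^{-\ell}$.

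(iii) Optimality gives $\langle q,W'-W\rangle\ge0$. Hence $\Psi(W)=\Phi(q,W)\le\Phi(q,W')$. ∎

### 6.2 The Anchor Step

In this subsection and the next, we consider a stage in which (3) holds. We use the relations
$$
\alpha D\le\tau,\qquad r\sqrt{\ell/n}=\tau,\qquad\tau\beta=\eta .
$$

An individual gradient can change considerably between $u$ and $y$. However, such a change makes the corresponding function fall below its chord on the way to $u$. The anchor step then removes from $S$ any multiplier that puts much weight on such functions.

**Lemma 6.2.** Suppose $\Psi(W)>F_{\max}(u)-2\eta$. Then every $p\in S$ satisfies
$$
\|\sqrt p-\sqrt q\|\le\sqrt{\ell/n},\qquad
\Big(\sum_ip_i\|\nabla F_i(y)-\nabla F_i(u)\|^2\Big)^{1/2}\le5\beta .
$$

*Proof.* The first bound follows from Lemma 3.2(i), the definition of $S$, and $\alpha\eta/\kappa=\ell/n$.

Let $\mathcal B_i$ be the function of Lemma 6.1 for $\varphi=F_i$. Since $z_u=(1-\alpha)\bar x+\alpha u$,
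$$
(1-\alpha)F_i(\bar x)+\alpha F_i(u)-F_i(z_u)=(1-\alpha)\mathcal B_i(\bar x,z_u)+\alpha\mathcal B_i(u,z_u).
$$
Hence $F_i(z_u)\le(1-\alpha)W_i+\alpha F_{\max}(u)-\alpha\mathcal B_i(u,z_u)$. For $p\in S$ it follows that
$$
\Psi(W)-\alpha\eta\le\Phi(p,F(z_u))\le(1-\alpha)\Psi(W)+\alpha F_{\max}(u)-\alpha\sum_ip_i\mathcal B_i(u,z_u).
$$
Rearranging gives $\sum_ip_i\mathcal B_i(u,z_u)\le F_{\max}(u)-\Psi(W)+\eta\le3\eta$. By Lemma 6.1(ii) and $H\tau^\nu\le\beta$,
$$
\sum_ip_i\|\nabla F_i(u)-\nabla F_i(z_u)\|^2\le4\beta^2+\frac{4\beta}{\tau}\cdot3\eta=16\beta^2 .
$$
Finally, $\|y-z_u\|=\alpha\|c-u\|\le\tau$, so $\|\nabla F_i(y)-\nabla F_i(z_u)\|\le\beta$ for all $i$. Minkowski's inequality gives the second bound. ∎

### 6.3 The Gradient Model

Write $e_i\triangleq\nabla F_i(u)-\theta_i$. Within an iteration, $e_i$ and $\hat Q$ refer to the estimates before Step 5.

**Lemma 6.3.** For each $i$, we have $\|e_i\|\le R$ throughout the stage, and the sum of $a_i^2$ over the stage is at most $R^2$. Whenever $x^+\ne c$, we also have $|\langle e_i,v\rangle|\le|a_i|+2\beta$.

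*Proof.* Initially $e_0=0$, and Assumption 2.3(ii) gives $\|e_i\|\le\rho M(3n^{-1/d})^s+\mathcal E\le R$ for $i\ge1$.

The two points evaluated in Step 5 lie within $\alpha D\le\tau$ of $u$. By the mean value theorem and (3),
$$
|\Delta_i-\langle e_i,v\rangle|\le H\tau^\nu\le\beta .
$$
Since $|\Delta_i|\le|a_i|+\beta$, this proves the last claim. It also gives $a_i\langle e_i,v\rangle\ge a_i^2$, because $|a_i|=|\Delta_i|-\beta$ whenever $a_i\ne0$. Therefore
$$
\|e_i-a_iv\|^2\le\|e_i\|^2-a_i^2 .
$$
Summing over the iterations proves the other two claims. ∎

**Lemma 6.4.** Inequality (5) holds in every regular iteration with $\Psi(W)>F_{\max}(u)-2\eta$.

*Proof.* If $x^+=c$, the left side of (5) is zero. Otherwise, $Q(x^+,p)-\hat Q(x^+,p)$ equals
$$
-\langle\varepsilon^\circ,x^+-c\rangle+\sum_i(p_i-p_i^\circ)\langle\nabla F_i(y)-\nabla F_i(u),x^+-c\rangle+\|x^+-c\|\sum_i(p_i-p_i^\circ)\langle e_i,v\rangle .
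$$
We bound the three terms in absolute value, using $\|x^+-c\|\le r\le D$. The first is at most $D\|\varepsilon^\circ\|$.

For the second, write $p_i-p_i^\circ=(\sqrt{p_i}-\sqrt{p_i^\circ})(\sqrt{p_i}+\sqrt{p_i^\circ})$. The Cauchy-Schwarz inequality and Lemma 6.2, applied to both $p$ and $p^\circ$, give the bound
$$
r\cdot2\sqrt{\ell/n}\cdot(5\beta+5\beta)=20\eta .
$$

For the third, Lemma 6.3 and regularity give $(\sum_iq_i\langle e_i,v\rangle^2)^{1/2}\le3\beta$ and $|\langle e_i,v\rangle|\le R$. We use the identity
$$
p_i-q_i=2\sqrt{q_i}\,(\sqrt{p_i}-\sqrt{q_i})+(\sqrt{p_i}-\sqrt{q_i})^2 .
$$
Together with Lemma 6.2 and (3), it yields
$$
r\Big|\sum_i(p_i-q_i)\langle e_i,v\rangle\Big|\le6\beta r\sqrt{\ell/n}+\frac{rR\ell}{n}=6\eta+\frac{RD\ell}{n^{3/2}}\le7\eta .
$$
The same bound holds for $p^\circ$, so the third term is at most $14\eta$. Adding the three bounds proves (5). ∎

### 6.4 Linear Equations

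The following is a form of Nemirovski's lower bound [13], written in the maximum norm. Related constructions appear in [10, 16].

**Lemma 6.5.** Let $y=\mathbf e_1/(2\sqrt n)\in\mathbb R^{2n}$. Suppose a deterministic procedure outputs $w\in\mathbb R^{2n}$ after at most $n-1$ products with an unknown $2n\times2n$ matrix or its transpose. Then there is a matrix $A$ with $\|A\|\le1$ such that $Aw^*=y$ for some unit vector $w^*$, while $\|Aw-y\|_\infty\ge(2n)^{-3/2}$.

*Proof.* We may assume there are exactly $n-1$ requests, and that request $j$ is a pair $(w_j,p_j)$ answered by $(Aw_j,A^\top p_j)$. Write $w_n$ for the output. We construct orthonormal systems $u_1=\mathbf e_1,u_2,\dots,u_n$ and $v_1,\dots,v_n$, and set
$$
A=\tfrac12\sum_{i=1}^n(u_i-u_{i+1})v_i^\top,\qquad u_{n+1}=0 .
$$

Once $w_j$ is known, choose $v_j$ orthogonal to $w_1,\dots,w_j$ and $v_1,\dots,v_{j-1}$. For $j<n$, choose $u_{j+1}$ orthogonal to $p_1,\dots,p_j$ and $u_1,\dots,u_j$. Each choice involves fewer than $2n$ linear conditions. The terms with $i>j$ contribute nothing to $Aw_j$ or $A^\top p_j$. So each request can be answered when it is made, consistently with the final matrix.

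The matrix $A$ is half the difference of two partial isometries, so $\|A\|\le1$. The unit vector $w^*=n^{-1/2}\sum_iv_i$ satisfies $Aw^*=y$.

Let $\bar u=\sum_{i\le n}u_i$. Then $A^\top\bar u=v_n/2$ is orthogonal to $w_n$, so $\langle\bar u,y-Aw_n\rangle=1/(2\sqrt n)$. Since $\|\bar u\|_1\le\sqrt{2n}\,\|\bar u\|=\sqrt2\,n$, the claim follows. ∎

## 7 Conclusion

We have determined, up to logarithms, the optimal deterministic rate for convex SIP under the inexact oracle of Definition 2.2. Compared with [18], the exponent improves from $1/2$ to $\min\{(1+3\nu)/2,\ 3/2+s/d\}$, and the gradient errors still enter only through their average. Compared with the results for matrix games [8, 10], we allow nonlinear constraints, and a finite-dimensional index set yields a rate faster than $K^{-3/2}$.

Our bounds concern oracle calls. The subproblems of Algorithm 1 are convex programs over a fine net of $\Xi$, and they cost more arithmetic than the closed-form update of [18]. We leave open whether cheaper subproblems suffice, whether the logarithmic factors can be removed, and whether Theorem 5.1 extends to randomized methods.
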